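# STABLE STEP SIZES OF WIDE DEEP NETWORKS ON ARBITRARILY MANY INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The largest eigenvalue of the neural tangent kernel sets the step sizes at which linearized training is stable. When the output is as wide as the hidden layers, this eigenvalue can lie above the spectral bulk, because the derivative gates depend on the weights. Recent work locates it for one input and two nonlinear layers. We determine its limit, and that of every eigenvalue of fixed index, at every fixed depth, for piecewise smooth Lipschitz activations and any data distribution with finite second moment. The training set may be fixed, may grow at any rate faster than the logarithm of the width, or may be the whole population. In particular, it may be so large that the forward pass reveals every weight. The limit comes from a monotone operator equation for the bulk and a recursion over layers for the outliers. Two consequences follow. ReLU networks have no upper outlier on one input, but can have one on two. There are also two fixed activations that give the same bulk for every data distribution on the sphere, while the ratio of their stable step sizes grows exponentially with depth.

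## 1 INTRODUCTION

A theory of wide networks should say how large a gradient step can be. For squared loss and the linearized network, the threshold is $2/\lambda_1(\Theta)$, where $\Theta$ is the neural tangent kernel (NTK) of Jacot et al. (2018). If the number of outputs is proportional to the width, $\Theta$ remains a large random matrix.

Anonymous (2026) show that the limiting eigenvalue distribution of this matrix does not determine the threshold. They compute an outlier for a single input, a ReLU layer followed by a binary-gated layer, and an optional linear output. They leave other activations and growing sets of inputs open.

The second extension meets a real obstacle. Their argument conditions on the forward pass, which for $k$ inputs fixes each weight matrix along up to $k$ directions. Once $k$ reaches the width, there may be no randomness left. This leads to our question:

> *What is the critical step size of a deep network trained on an entire data set?*

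Theorem 3.2 gives the answer. Its proof rests on two observations. First, among inputs with similar gates, the Gauss–Newton matrix is nearly affine in the gates and their squares, apart from finitely many directions. The data then enter through finitely many averaged gates. Second, when tested on a single vector, these averages can be estimated from a sample whose size does not depend on the width. We condition only on that sample.

## 2 RELATED WORK

Limiting spectral distributions are known for Jacobians (Pennington et al., 2017; Yang, 2020), for the single-input Fisher information (Hayase & Karakida, 2021), and for scalar-output NTKs with proportional sample size (Fan & Wang, 2020). Karakida et al. (2019) estimate the largest Fisher eigenvalue with a fixed number of outputs. Lauditi et al. (2026) follow outliers created by training using dynamical mean-field theory, for nonlinear networks at fixed batch size and for linear networks at proportional sample size.

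The closest work is Anonymous (2026). Besides its single-input formulas, it proves strong convergence of a Gaussian reference model at any fixed depth and fixed number of inputs. In that generality, its outlier equation depends on directional limits that are assumed. We use its reference construction, evaluate the outliers, and allow unboundedly many inputs.

For one Gaussian matrix with weights depending on a few of its projections, Lu & Li (2020) locate the outlier in the scalar case. Krzakala et al. (2026) do so for matrix weights of fixed size. Montanari & Saeed (2026) give variational formulas for the corresponding edges and prove their continuity under a support condition. Our problem has a product of Gaussian matrices, and its block size is the number of inputs.

Fock-space models of Gaussian matrices go back to Voiculescu; see Shlyakhtenko (1996) for the block case. Our edge calculation is in the spirit of Lehner (1999) and Parmaksiz & van Handel (2025). Layers of iterated Hilbert spaces appear in Hazan & Jaakkola (2015) and Chen (2023). Our sampling step is a form of Maurey's empirical method.

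## 3 THEORETICAL ANALYSIS

Fix a depth $L\ge2$ and an input dimension $n_0$. Let $n_\ell/n\to\gamma_\ell\in(0,\infty)$ for $1\le \ell\le L$, and put $\alpha_\ell=\gamma_\ell/\gamma_{\ell-1}$ for $\ell\ge2$. The network is
$$h_0(x)=x,\qquad z_\ell(x)=W_\ell h_{\ell-1}(x)+\beta_\ell b_\ell,\qquad h_\ell(x)=\phi_\ell(z_\ell(x)).$$
Here $W_1=G_1$, $W_\ell=G_\ell/\sqrt{n_{\ell-1}}$ for $\ell\ge2$, and $\beta_\ell\ge0$. The parameters $G_\ell,b_\ell$ have independent standard Gaussian entries, independently across $n$. Each $\phi_\ell$ is Lipschitz and is $C^1$ outside a finite set, on which we put $\phi_\ell'=0$. Other weight variances can be absorbed into the activations and the input.

Let $\mu$ be a probability measure on $\mathbb R^{n_0}$ with finite second moment. The loss is $\frac12\int\|h_L-y\|^2d\mu$, and layer $\ell$ is trained with step $\eta\rho_\ell$, where $\rho_\ell\ge0$. Write $D_\ell(x)=\operatorname{diag}\phi_\ell'(z_\ell(x))$. The NTK acts on $L^2(\mu;\mathbb R^{n_L})$ with kernel
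$$\Theta_n(x,x')=\sum_{\ell=1}^L\rho_\ell\,Q_{\ell,n}(x,x')\,U_\ell(x)U_\ell(x')^*,\qquad U_\ell=D_LW_L\cdots D_{\ell+1}W_{\ell+1}D_\ell,\tag{1}$$
where $Q_{\ell,n}$ is the covariance of one coordinate of $z_\ell$ given the earlier layers. Linearized gradient descent contracts all modes of positive curvature if and only if $0<\eta<2/\lambda_1(\Theta_n)$.

We treat two regimes.

- **(P)** The loss uses $\mu$ itself. This includes every fixed finite training set.
- **(S)** The loss uses the empirical measure of $k_n$ independent draws from $\mu$, independent of the weights, with $k_n/\log n\to\infty$.

For a bounded positive operator, $\lambda_j$ denotes the $j$th min–max value from the top.

### 3.1 The bulk and its edge

Start from $E_0=\mathbb R^{n_0}$ and $H_0(x)=x$. Let $\Omega_\ell$ be a probability space generated by an isonormal process $V_\ell$ over $E_{\ell-1}$ and an independent standard Gaussian $\zeta_\ell$. Set $E_\ell=L^2(\Omega_\ell)$. Thus $V_\ell:E_{\ell-1}\to E_\ell$ is a linear isometry onto a space of centered Gaussian variables. Define jointly measurable versions of
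$$Z_\ell(x)=V_\ell H_{\ell-1}(x)+\beta_\ell\zeta_\ell,\qquad H_\ell(x)=\phi_\ell(Z_\ell(x)),\qquad d_\ell(x)=\phi_\ell'(Z_\ell(x)).$$
Let $Q_\ell$ denote the covariance kernel of $Z_\ell$ and its integral operator on $\mathcal H=L^2(\mu)$. We assume throughout that $Q_\ell(x,x)>0$ for every $\ell$ and $\mu$-almost every $x$. Gram matrices may be singular. The gate $d_\ell$ is a random multiplication operator on $\mathcal H$, or equivalently a multiplication operator on $\mathcal H\otimes E_\ell$.

For positive operators with $\|X^{1/2}Y^{1/2}\|<1$, write $X\diamond Y=X(I-YX)^{-1}$. Given $\lambda>0$, consider the following system for bounded positive operators on $\mathcal H$:
$$\begin{aligned}S_1&=\rho_1Q_1,& S_{\ell+1}&=\rho_{\ell+1}Q_{\ell+1}+\mathbb E\big[(d_\ell S_\ell d_\ell)\diamond T_\ell\big],\\ T_L&=\lambda^{-1}I,& T_{\ell-1}&=\alpha_\ell\,\mathbb E\big[(d_\ell T_\ell d_\ell)\diamond S_\ell\big].\end{aligned}\tag{2}$$
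Call $(S,T)$ *admissible* if $\operatorname{ess\,sup}\|T_\ell^{1/2}d_\ell S_\ell^{1/2}\|<1$ for all $\ell$. Let $B$ be the infimum of the $\lambda$ for which (2) has an admissible solution.

**Proposition 3.1.** *For $\lambda>B$, the iterates of (2) started from zero increase strongly to the least admissible solution $(S(\lambda),T(\lambda))$. There is a measure $\nu$ on $(0,\infty)$ whose support has supremum $B$, with $\sup\emptyset=0$, such that*
$$\int\frac{t}{\lambda-t}\,d\nu(t)=\frac1\lambda\,\mathbb E\operatorname{Tr}\big[(d_LS_L(\lambda)d_L)\diamond\lambda^{-1}I\big],\qquad\lambda>B.\tag{3}$$
*In both regimes, $n_L^{-1}\operatorname{Tr}\Theta_n^m\to\int t^md\nu$ in probability for every integer $m\ge1$.*

The bulk therefore sees the activations only through the kernels $Q_\ell$ and the laws of the gates.

### 3.2 Outliers for any data distribution

Outliers also depend on how the gates are correlated with the Gaussian variables in the range of $V_\ell$. For $\lambda>B$, define operators on $\mathcal H\otimes E_\ell$ by
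$$K_1=d_1(S_1\otimes I)d_1,\qquad K_\ell(\lambda)=d_\ell\big(S_\ell(\lambda)\otimes I+\alpha_\ell V_\ell K_{\ell-1}(\lambda)V_\ell^*\big)d_\ell .$$

**Theorem 3.2.** *In both regimes, for every fixed $j\ge1$,*
$$\lambda_j(\Theta_n)\longrightarrow\Lambda_j:=\inf\{\lambda>B:\ \lambda_j(K_L(\lambda))\le\lambda\}\quad\text{in probability},\tag{4}$$
*and $\Lambda_j\downarrow B$ as $j\to\infty$. In particular, the critical step size converges to $2/\Lambda_1$.*

*In regime (P), suppose that $\Lambda_1>\Lambda_2$, and let $e_n$ be a unit top eigenvector. For Borel $\psi$ of at most linear growth, put $v_n=\psi(z_L)/\sqrt{n_L}$ and $v=\psi(Z_L)$. Then, in probability,*
$$|\langle e_n,v_n\rangle|^2\longrightarrow\lim_{\lambda\downarrow\Lambda_1}(\lambda-\Lambda_1)\big\langle v,(\lambda-K_L(\lambda))^{-1}v\big\rangle.\tag{5}$$

Appendix C contains the proof. A proposed step size can also be tested by one backward recursion.

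**Proposition 3.3.** *For $\lambda>B$, set $R_L=\lambda^{-1}I$ and*
$$R_{\ell-1}=\alpha_\ell V_\ell^*\big[(d_\ell R_\ell d_\ell)\diamond(S_\ell\otimes I)\big]V_\ell.$$
*Then $\lambda>\Lambda_1$ if and only if $\|R_\ell^{1/2}d_\ell(S_\ell\otimes I)^{1/2}\|<1$ successively for $\ell=L,\dots,1$. If $\mu$ is supported on $x_1,\dots,x_k$, then $R_\ell-T_\ell\otimes I$ is supported on $\mathcal H\otimes\operatorname{span}\{H_\ell(x_i)\}$, which has dimension at most $k^2$.*

As a check, take one unit input, $L=2$, no biases, $\rho_1=\rho_2=1$, $\phi_1=\sqrt2\,\mathrm{ReLU}$ and $\phi_2'=\mathbf 1_A$. For standard Gaussian $Z$, put
$$y=2\alpha_2\mathbb P(Z\in A),\qquad\theta=2\alpha_2\mathbb E[Z^2\mathbf 1_A(Z)],\qquad t=\lambda-S_2.$$
System (2) becomes $\lambda=1+t+t/(t-y)$, and the least solution has $t>y+\sqrt y$. Hence $B=1+(1+\sqrt y)^2$. Since $\|K_2\|=S_2+\max(y,\theta)$, an outlier exists exactly when $\theta>y+\sqrt y$, and it lies at $t=\theta$. This is the limit in Theorem 3.3 of Anonymous (2026). Their output-layer model has $L=3$ and $\phi_3=\mathrm{id}$. An input Jacobian corresponds to a linear first layer with $\rho=(1,0,\dots,0)$.

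### 3.3 ReLU outliers need more than one input

Single-input calculations suggest that ReLU cannot produce an outlier. Interactions between inputs change this.

**Theorem 3.4.** *Let every activation be ReLU.*

*(a) For one input, $\Lambda_1=B$, whatever the depth, width ratios, biases and rates.*

*(b) Let $L=2$, $\beta_1=\beta_2=0$, $\rho_1=1$ and $\rho_2=\alpha_2=\alpha$. Let $\mu$ be uniform on two unit vectors at an angle in $(0,\pi/2]$. Then $\liminf_{\alpha\to\infty}\Lambda_1/B>1$.*

Part (a) comes from the sign symmetry used by Hanin & Nica (2020). In part (b), the choice $\rho_2=\alpha$ gives the two layers NTK contributions of comparable norm.

### 3.4 Equal bulk on every data distribution

For standard Gaussian $Z$, define
$$\psi(z)=(|z|-1)_+-\mathbb E(|Z|-1)_+,\qquad\phi_\pm=\frac{\psi\pm1/2}{\sqrt{\mathbb E\psi(Z)^2+1/4}}.$$

**Theorem 3.5.** *Consider the two networks that use $\phi_+$, respectively $\phi_-$, in every layer, with equal widths, no biases and all $\rho_\ell=1$. For every depth and every $\mu$ on the unit sphere, they have the same kernels $Q_\ell$, the same bulk $\nu$ and the same edge $B$. For an absolute constant $C$,*
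$$\Lambda_1^-\le C,\qquad\Lambda_1^+\ge1.64^L/n_0.$$

The two activations differ by an additive constant. One admits a step size independent of depth, and the other requires an exponentially small one. Appendix D proves Theorems 3.4 and 3.5.

## 4 CONCLUSION

The critical step size of a wide Gaussian network has a deterministic limit on arbitrarily large training sets. The kernels and gate laws determine the bulk, and the isometries $V_\ell$ supply the remaining information. Our results concern the linearization at initialization, with fixed depth and a fixed data distribution. Convergence is in probability and comes without a rate. We do not treat growing input dimension, or samples that diverge no faster than $\log n$. We report no experiments.

## ORGANIZATION OF THE APPENDIX

Appendix A builds two limit operators and expresses $B$ and $\Lambda_j$ through them. Appendix B compares these operators with the network on finitely many inputs. Appendix C passes to general data, and Appendix D treats the examples.

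We write $C_n$ for a polynomial in $\|G_1\|/\sqrt n$, the $\|b_\ell\|/\sqrt n$ and the $\|W_\ell\|$ with $\ell\ge2$. It may change between lines and is bounded in every $L^p$. In particular, $\|U_\ell(x)\|\le C_n$ and $Q_{\ell,n}(x,x)\le C_n(1+|x|^2)$.

## A LIMIT OPERATORS ON TREES

### A.1 Reference forest and spine tree

Let $\mathbb T_\ell$ be the rooted tree of walks $v=(\ell_0,\dots,\ell_m)$ in $\{1,\dots,L\}$ with $\ell_0=\ell$ and steps $\pm1$. The parent of $v$ omits the last entry, and the *layer* of $v$ is $\ell_m$. Attach to $v$ the space $E_v=E_{\ell_0}\otimes\cdots\otimes E_{\ell_m}$. A bounded function on $\Omega_\ell$ acts on the last factor at every vertex of layer $\ell$.

Let $\iota\xi=\xi\otimes1$ embed the space of a parent into that of a child. Orient each edge toward the higher layer. An edge into layer $\ell$ carries $\sqrt{\alpha_\ell}\,\iota$ if it runs from parent to child, and $\iota^*$ otherwise.

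The *reference forest* is the disjoint union of the $\mathbb T_\ell$. To obtain the *spine tree*, do the following for each $\ell<L$. Delete the branch starting at $(\ell,\ell+1)$, and join the root $(\ell)$ to the root $(\ell+1)$ by an edge carrying $\sqrt{\alpha_{\ell+1}}V_{\ell+1}$.

The edges into layer $\ell$ sum to an operator on $\bigoplus_vE_v$, called $g_\ell$ in the forest and $w_\ell$ in the spine tree. Both have the form $\sqrt{\alpha_\ell}\,c_\ell+a_\ell$, where $c_\ell$ collects the maps $\iota$ and $V_\ell$, and $a_\ell$ collects the maps $\iota^*$. For bounded $f$ on $\Omega_\ell$, the definitions give
$$a_{\ell+1}fc_\ell=0,\qquad a_{\ell+1}fa_{\ell+1}^*=(\mathbb Ef)I,\qquad\text{and, in the forest,}\quad c_\ell^*fc_\ell=(\mathbb Ef)I.\tag{6}$$
Define $\Theta^{\rm ref}$ and $\Theta^{\rm sp}$ by (1), with $Q_\ell,d_\ell$ in place of $Q_{\ell,n},D_\ell$ and with $g_\ell$, respectively $w_\ell$, in place of $W_\ell$.

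### A.2 Eliminating a branch

Give the vertices uniformly bounded positive operators on $\mathcal H\otimes E_v$: a *source* $S_v$ and a *cost* $T_v$. For square-summable $u=(u_v)$, define layer by layer
$$y_v=d_v\Big(S_v^{1/2}u_v+\sum_{v'\to v}e_{vv'}y_{v'}\Big),\qquad\mathfrak q(u)=\|u\|^2-\sum_v\langle y_v,T_vy_v\rangle.\tag{7}$$
Here $e_{vv'}$ is the edge operator and $d_v$ is the gate of the layer of $v$. Call $\mathfrak q$ *coercive* if $\mathfrak q(u)\ge\varepsilon\|u\|^2$ for some $\varepsilon>0$. In that case define positive operators at a vertex $r$ by
$$\langle\xi,\widehat S_r\xi\rangle=\sup_u\big[2\langle\xi,y_r\rangle-\mathfrak q(u)\big],\qquad\langle\xi,\widehat T_r\xi\rangle=\sup_u\big[-\mathfrak q_\xi(u)\big],$$
where $\mathfrak q_\xi$ is computed with $\xi$ added inside the parentheses of (7) at $r$.

A single vertex is coercive exactly when $\|T^{1/2}dS^{1/2}\|<1$. Completing the square then gives
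$$\widehat S=(dSd)\diamond T,\qquad\widehat T=(dTd)\diamond S.\tag{8}$$
The variational formula for $\widehat T$ shows that $X\diamond Y$ increases with $X$. It increases with $Y$ because it equals $X^{1/2}(I-X^{1/2}YX^{1/2})^{-1}X^{1/2}$.

**Lemma A.1.** *Let a branch be joined to the rest of the tree by one edge $e$, between its vertex $r$ and an outside vertex $p$. If the whole form is coercive, so is the form of the isolated branch.*

*Suppose the isolated branch is coercive, with operators $\widehat S,\widehat T$ at $r$. Delete it, and add $e^*\widehat Te$ to $T_p$ if $p\to r$, or $e\widehat Se^*$ to $S_p$ if $r\to p$. The old and new forms have the same negative index. One is coercive if and only if the other is, and then $\widehat S_v,\widehat T_v$ agree at every remaining vertex.*

*Proof.* On vectors supported in the branch, the whole form is at most the branch form $\mathfrak q'$. This proves the first claim.

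If $p\to r$, the branch sends no signal to the rest. Completing the square in its variables is a bounded triangular substitution. It splits the old form into the new form and a copy of $\mathfrak q'$.

If $r\to p$, no signal enters the branch. Identify $\mathfrak q'$ with its operator and substitute $u'=\mathfrak q'^{1/2}u$ there. The branch now contributes $\|u'\|^2$ to the form and an input $Au'$ to $p$, where $AA^*=e\widehat Se^*$. By polar decomposition, $[S_p^{1/2}\ \ A]$ is $(S_p+AA^*)^{1/2}$ times a partial isometry. The two forms therefore agree up to orthogonal summands that carry the form $\|\cdot\|^2$ and produce no signal at the remaining vertices. ∎

### A.3 The edge and the outliers

Take $S_v=\rho_\ell Q_\ell\otimes I$ in layer $\ell$. Take $T_v=\lambda^{-1}I$ in layer $L$ and $T_v=0$ elsewhere. Let $J$ send $u$ to the signals in layer $L$. Then $\mathfrak q=I-\lambda^{-1}J^*J$, and $JJ^*$ is $\Theta^{\rm ref}$ or $\Theta^{\rm sp}$.

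We use two facts. Paths in a tree are unique, so the operator $J$ of a subtree is a compression of the full $J$. Also, for coercive $\mathfrak q$ and $r$ in layer $L$,
$$\widehat S_r\ \text{ is the compression to $r$ of }\ J\mathfrak q^{-1}J^*=\lambda^2(\lambda-JJ^*)^{-1}-\lambda.\tag{9}$$

**Lemma A.2.** *The iteration claim of Proposition 3.1 holds, $B=\|\Theta^{\rm ref}\|$, and $\Lambda_j=\lambda_j(\Theta^{\rm sp})\ge B$. For $\lambda>\Lambda_1$, the compression of $(\lambda-\Theta^{\rm sp})^{-1}$ to the root $(L)$ is $(\lambda-K_L(\lambda))^{-1}$.*

*Proof.* Let $\lambda>\|\Theta^{\rm ref}\|$. Each $\mathbb T_\ell$ is then coercive; write $\widehat S_\ell,\widehat T_\ell$ for the operators at its root. With $S_1,T_L$ as in (2), put
$$S_{\ell+1}=\rho_{\ell+1}Q_{\ell+1}+\iota^*\widehat S_\ell\iota,\qquad T_{\ell-1}=\alpha_\ell\iota^*\widehat T_\ell\iota.$$
The branches at the root of $\mathbb T_\ell$ are copies of $\mathbb T_{\ell\pm1}$ tensored with the identity of $E_\ell$. Eliminating them leaves one coercive vertex with source $S_\ell\otimes I$ and cost $T_\ell\otimes I$. By (8), $(S,T)$ is an admissible solution.

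Conversely, suppose (2) has an admissible solution at some $\lambda$. By monotonicity, the iterates from zero increase and stay below it, so they are admissible. Induction on $m$ shows that the trees truncated at depth $m$ are coercive, since elimination leaves the $(m+1)$st iterate at their roots. The truncated operators $J$ and their adjoints converge strongly, so $\|\Theta^{\rm ref}\|\le\lambda$. Thus $B=\|\Theta^{\rm ref}\|$.

For $\lambda>B$, the truncated forms are uniformly coercive and their inverses converge strongly. The iterates therefore converge to the solution constructed above, which must be the least one.

The spine tree contains each $\mathbb T_\ell$ tensored with an infinite-dimensional identity, starting at $(\ell+1,\ell)$ or at $(L,L-1,L)$. Hence $\lambda_j(\Theta^{\rm sp})\ge B$ for all $j$.

For $\lambda>B$, eliminate the branches at $(\ell,\ell-1)$. What remains is the chain of roots, with sources $S_\ell\otimes I$ and a cost only at its end. Its form is $I-\lambda^{-1}J'^*J'$ with $J'J'^*=K_L(\lambda)$. Equality of negative indices gives
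$$\lambda_j(\Theta^{\rm sp})>\lambda\iff\lambda_j(K_L(\lambda))>\lambda.$$
This proves $\Lambda_j=\lambda_j(\Theta^{\rm sp})$. Applying (9) before and after elimination gives the last claim. ∎

*Proof of Proposition 3.3.* The chain is coercive exactly when $\lambda>\Lambda_1$. Eliminating its vertices from the end produces the costs $R_\ell$, and Lemma A.1 gives the criterion.

For the support claim, use downward induction. Let $\mathcal G$ be generated by $\zeta_\ell$ and the $V_\ell H_{\ell-1}(x_i)$. The space $\mathcal H\otimes L^2(\mathcal G)$ reduces $d_\ell$, $R_\ell$ and $S_\ell\otimes I$, and $R_\ell=T_\ell\otimes I$ on its complement. If $u$ is orthogonal to all $H_{\ell-1}(x_i)$, then $V_\ell u$ is centered and independent of $\mathcal G$. Hence $R_{\ell-1}$ acts as $T_{\ell-1}\otimes I$ on $\mathcal H\otimes u$. ∎

## B FINITELY MANY INPUTS

### B.1 Cylinder functions and reference weights

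Define *cylinder functions* recursively. In layer $0$ they are the vectors $f\in\mathbb R^{n_0}$, with $f^n=f$. In layer $\ell$ they are the expressions
$$f=\psi(V_\ell f_1,\dots,V_\ell f_r,\zeta_\ell),\qquad\text{realized coordinatewise as}\quad f^n=\psi(W_\ell f_1^n,\dots,W_\ell f_r^n,b_\ell).$$
Here the $f_i$ are cylinder functions of layer $\ell-1$ and $\psi$ is Borel with polynomial growth. We call $f$ bounded if $\psi$ is. Bounded cylinder functions are dense in $E_\ell$. The realization of $d_\ell(x)$ is the diagonal of $D_\ell(x)$.

**Lemma B.1.** *Almost surely, $n_\ell^{-1}\sum_if_i^n\to\mathbb Ef$. If $f=0$ almost surely, then almost surely $f^n=0$ for all large $n$.*

*Proof.* This is the rank-stability argument of Yang (2020). By induction, the normalized Gram matrix of $f_1^n,\dots,f_r^n$ converges to that of $f_1,\dots,f_r$ and eventually has the same kernel. Given the earlier layers, the arguments of $\psi$ are i.i.d. Gaussian rows. Their law is eventually equivalent to the limiting law, which gives the second claim. Their densities converge under a common Gaussian bound, so the conditional means converge. A conditional fourth-moment bound and Borel–Cantelli give the first claim. ∎

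Below, $M$ is a finite tuple of bounded functions in each layer. A *polynomial* $p$ has fixed matrix coefficients and involves $M$, the layer projections, and the weights of layers $\ell\ge2$ with their adjoints. Laws and essential ranges refer to the whole tuple within one layer.

**Lemma B.2.** *(a) Let $M^n$ be deterministic diagonal matrices whose entries lie in the essential range of $M$ and whose empirical laws converge to that of $M$. Let $\widetilde W$ have the law of $W$. Almost surely, $\|p(\widetilde W,M^n)\|\to\|p(g,M)\|$. For scalar $p$, the normalized trace on layer $\ell$ converges to $\langle1_\ell,p(g,M)1_\ell\rangle$, where $1_\ell$ is the constant function at the root $(\ell)$.*

*(b) If $M^{(t)}\to M$ in probability and each $M^{(t)}$ takes values in the essential range of $M$, then $\|p(g,M^{(t)})\|\to\|p(g,M)\|$.*

*Proof.* We use the strong asymptotic freeness theorem of Fan et al. (2021): independent GOE matrices and a strongly convergent deterministic family converge jointly, almost surely, in trace and in norm, to a limit with faithful trace. Taking corners gives the version for rectangular Gaussian matrices with matrix coefficients (Anonymous, 2026, Lemma F.3). The hypotheses make $M^n$ strongly convergent, so the theorem applies.

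By Wick's formula, the limiting traces are sums over noncrossing pairings, with contractions $W_\ell^*fW_\ell\mapsto\alpha_\ell\mathbb Ef$ and $W_\ell fW_\ell^*\mapsto\mathbb Ef$. The relations (6) give the same sums at $1_\ell$, since $c^*$ and $a$ vanish on the roots of the forest.

Thus $\bigoplus\sqrt{\gamma_\ell}\,1_\ell$ is a trace vector for the algebra generated by the $g_\ell$ and the $L^\infty(\Omega_\ell)$. It is cyclic, by induction on the length of a walk, and hence separating. The trace is therefore faithful on the generated von Neumann algebra, which identifies the norms.

For (b), choose deterministic matrices as in (a) for each $M^{(t)}$. Along any subsequence of $t$, let $t=t(n)\to\infty$ slowly enough. The norms of the resulting polynomials differ from $\|p(g,M^{(t(n))})\|$ by $o(1)$ in probability. The chosen matrices also satisfy the hypotheses of (a) for $M$, so these norms tend to $\|p(g,M)\|$. ∎

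Let $\mathcal A$ be a finite family of cylinder functions closed under subexpressions. Let $P_\ell$ project onto the span of its members in layer $\ell-1$, placed at the root. Let $P_\ell^n$ project onto the span of their realizations. With an independent copy $W'$ of $W$, put
$$\widetilde W_\ell=W_\ell(I-P_\ell^n)+W_\ell'P_\ell^n.\tag{10}$$
The realizations of $\mathcal A$ use $W_\ell$ only through $W_\ell P_\ell^n$. Conditioning one layer at a time shows that $\widetilde W$ has the law of $W$ and is independent of these realizations and of all $W_\ell P_\ell^n$. This is the coupling of Anonymous (2026, Lemma E.1). By Lemma B.1, Lemma B.2(a) applies conditionally to the bounded members of $\mathcal A$.

### B.2 Embedding the spine tree

A *word vector* is $\xi=q(w,M)f$, where $q$ is a monomial, $M$ consists of bounded cylinder functions, and $f$ is a cylinder function at a root $(\ell)$. Its realization is $\xi^n=q(W,M^n)f^n/\sqrt{n_\ell}$.

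Word vectors span a dense subspace of the spine space. Indeed, applying $w$ or $w^*$ at a vertex reaches its child, up to a component at its parent or at a root. Multiplication then fills the child's space.

**Lemma B.3.** *For word vectors, $\langle\xi^n,\xi'^n\rangle\to\langle\xi,\xi'\rangle$ in probability.*

*Proof.* We first treat the reference weights. For cylinder functions $f,f'$ in layers $\ell,\ell'$ whose realizations, together with $M^n$, are independent of $\widetilde W$, we claim
$$(n_\ell n_{\ell'})^{-1/2}\langle f'^n,q(\widetilde W,M^n)f^n\rangle\to\langle f',q(g,M)f\rangle.\tag{11}$$
By truncation, assume $f,f'$ are bounded. The Gaussian Poincaré inequality bounds the conditional variance by $O(1/n)$. Invariance under diagonal sign changes makes the conditional mean of $q(\widetilde W,M^n)$ diagonal. The conditional mean in (11) is thus zero if $\ell\ne\ell'$. Otherwise it is the expected normalized trace of $f'qf$, and Lemma B.2 gives (11).

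It now suffices to treat $\langle f',q(w,M)f\rangle$. Each vector met while applying $q(w,M)$ to $f$, one letter at a time, is a finite sum of tensors of cylinder functions. This uses that $V_\ell^*$ maps $\psi(V_\ell f_1,\dots,V_\ell f_r,\zeta_\ell)$ into $\operatorname{span}\{f_i\}$. Choose $\mathcal A$ to contain $f,f',M$ and all root components of these vectors.

Substitute $W_\ell=\widetilde W_\ell(I-P_\ell^n)+W_\ell P_\ell^n$. By Lemma B.1, $P_\ell^n$ and $W_\ell P_\ell^n$ are finite sums of rank-one operators between normalized realizations, with convergent coefficients. Expanding and using (11) gives the limit $\langle f',q(w',M)f\rangle$ in the forest, where
$$w_\ell'=g_\ell(I-P_\ell)+\sqrt{\alpha_\ell}\,V_\ell P_\ell.$$
All root components that occur lie in the span of $\mathcal A$. The computation therefore never enters a deleted branch, and each letter $w'$ or $w'^*$ acts as $w$ or $w^*$ does. ∎

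### B.3 The complement of the embedded space

Fix an orthonormal basis $\xi_1,\xi_2,\dots$ of the spine space consisting of finite combinations of word vectors. Let $\Pi_r$ project onto the first $r$ of them, and let $\Pi_r^n$ project onto the span of their realizations. With matrix coefficients, these projections act componentwise. For random matrices with $\|X_n\|\le C_n$, write
$$X_n\prec\theta\quad\text{if}\quad\lim_{r\to\infty}\limsup_{n\to\infty}\mathbb E\big(\|X_n(I-\Pi_r^n)\|-\theta\big)_+=0.$$
By uniform integrability, this is equivalent to $\lim_r\limsup_n\mathbb P(\|X_n(I-\Pi_r^n)\|>\theta+\delta)=0$ for every $\delta>0$. Such bounds can be added. By the reverse Fatou lemma and dominated convergence, they can also be integrated over a parameter when $C_n$ is common.

**Lemma B.4.** *If $M$ consists of bounded cylinder functions, then $p(W,M^n)\prec\|p(g,M)\|$.*

*Proof.* Use (10) with $\mathcal A\supset M$. Let $u$ be a unit vector in the range of $I-\Pi_r^n$ that maximizes $\|p(W,M^n)u\|$, chosen independently of $W'$. Telescope each monomial, keeping the original weights on the right. Since $W_\ell-\widetilde W_\ell=(W_\ell-W_\ell')P_\ell^n$, the norm of $(p(W,M^n)-p(\widetilde W,M^n))u$ is at most a tight factor times finitely many terms
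$$\|P_\ell^nqu\|+\|P_\ell^nW_\ell^*qu\|+\|P_\ell^nW_\ell'^*qu\|,\qquad q=q(W,M^n).$$
The last term is $O(n^{-1/2})$ in probability, because $P_\ell^n$ has bounded rank and $W'$ is independent of $P_\ell^n$ and $qu$.

The other terms are controlled by inner products of $u$ with finitely many realized word vectors $\xi^n$ that do not depend on $r$. These are at most $\|(I-\Pi_r^n)\xi^n\|$. By Lemma B.3, this converges to $\|(I-\Pi_r)\xi\|$, which vanishes as $r\to\infty$. Lemma B.2(a) completes the proof. ∎

## C PROOF OF THEOREM 3.2

### C.1 Two reductions

*From (S) to (P).* Condition on the weights. The Gauss–Newton matrix at $x$, weighted by the $\rho_\ell$, has dimension $O(n^2)$, rank at most $n_L$ and norm at most $C_n(1+|x|^2)$. Its average over the data has the same nonzero eigenvalues as $\Theta_n$.

For $k$ independent centered symmetric $N\times N$ matrices of norm at most $A$, the norm of their average exceeds $\delta$ with probability at most $2Ne^{-k\delta^2/8A^2}$ (Tropp, 2012). Apply this to the contribution of $|x|\le R$. The rest has conditional expected norm at most $C_n\int_{|x|>R}(1+|x|^2)d\mu$. Since $k_n/\log n\to\infty$, the sample and population matrices differ by $o(1)$ in norm, in probability.

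Weyl's inequality transfers (4). Both traces are $O(n)$ in probability, so it also transfers the normalized moments with $m\ge2$. The law of large numbers, with the same truncation, handles $m=1$. From now on we work in regime (P).

*Finite-dimensional sources.* Lemma B.1 and dominated convergence give $Q_{\ell,n}\to Q_\ell$ in Hilbert–Schmidt norm, in probability. The kernel $Q_\ell$ has the square-integrable feature map $(H_{\ell-1},\beta_\ell)$. It is therefore a norm limit of kernels $\langle\sigma_\ell(x),\sigma_\ell(x')\rangle$, where $\sigma_\ell$ takes finitely many values in some $\mathbb R^s$.

By (1), all three NTKs are Lipschitz in these kernel operators, with constant at most $C_n$. So it suffices to prove
$$\lambda_j(\Theta_n)\to\lambda_j(\Theta^{\rm sp}),\qquad\lim_j\lambda_j(\Theta^{\rm sp})=\|\Theta^{\rm ref}\|\tag{12}$$
when both $Q_{\ell,n}$ and $Q_\ell$ in (1) are replaced by such a kernel. The gates are unchanged, and Appendix A applies to the new sources. Set
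$$J(x)u=\sum_\ell\sqrt{\rho_\ell}\,U_\ell(x)(\sigma_\ell(x)^*\otimes I)u_\ell,\qquad F(x)=J(x)^*J(x),\qquad F=\int F(x)\,d\mu(x).$$
The three versions $F_n,F^{\rm ref},F^{\rm sp}$ have the same positive min–max values as the corresponding NTKs. Until the end of Appendix C.4, $B$ denotes $\|F^{\rm ref}\|$. The main step is to show $F_n\prec B$.

### C.2 Averaged gates

Fix disjoint Borel sets $\mathcal X_1,\dots,\mathcal X_N$ and points $x_i\in\mathcal X_i$ at which all $Z_\ell$ have positive variance. For a function $z$ of the input, define
$$\Gamma_\ell(z)=\Big(\phi_\ell'(z(x_i)),\ \int_{\mathcal X_i}\phi_\ell'(z)\,d\mu,\ \int_{\mathcal X_i}\phi_\ell'(z)^2d\mu\Big)_{i\le N}.$$
Let $M_\ell=\Gamma_\ell(Z_\ell)$, with compact essential range $\mathcal K_\ell$. Let $M_\ell^n$ be the diagonal matrices obtained by applying $\Gamma_\ell$ to each coordinate of $z_\ell$. These matrices may depend on every direction of the weights, so Lemma B.4 does not apply to them.

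**Lemma C.1.** *For these tuples and every polynomial $p$, we have $p(W,M^n)\prec\|p(g,M)\|$.*

*Proof. Step 1: every neuron is close to the limiting range.* Put $\bar\mu=\mu+\sum_i\delta_{x_i}$. The topological support $\mathcal Z_\ell$ of the centered Gaussian element $Z_\ell$ of $L^2(\bar\mu)$ is a closed subspace. We claim that it almost surely contains every coordinate of $z_\ell$.

For $\ell=1$, each coordinate has the law of $Z_1$. For $\ell\ge2$, take $v\perp\mathcal Z_\ell$. Then
$$0=\mathbb E\langle v,Z_\ell\rangle^2=\mathbb E\langle v,\phi_{\ell-1}(Z_{\ell-1})\rangle^2+\beta_\ell^2\langle v,1\rangle^2.$$
Since $\phi_{\ell-1}$ is Lipschitz, $v\perp\phi_{\ell-1}(z)$ for every $z\in\mathcal Z_{\ell-1}$. By induction, $v$ is orthogonal to every coordinate of $z_\ell$. This proves the claim.

Any $z\in\mathcal Z_\ell$ is an $L^2(\bar\mu)$ limit of functions whose images under $\Gamma_\ell$ lie in $\mathcal K_\ell$. Hence
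$$\operatorname{dist}(\Gamma_\ell(z),\mathcal K_\ell)\le C\,\bar\mu\{x:\phi_\ell'\text{ is discontinuous at }z(x)\}.$$
For each coordinate of $z_\ell$, Fubini's theorem places this set, almost surely and up to a null set, inside the set where the conditional variance of $z_\ell(x)$ vanishes. The latter set is the same for all coordinates. Its measure tends to zero in probability by Lemma B.1. Thus all entries of $M_\ell^n$ are within $\delta_n$ of $\mathcal K_\ell$, where $\delta_n$ is bounded and tends to zero in probability.

*Step 2: sampling.* Draw $X=(X_1,\dots,X_t)$ from $\mu^{\otimes t}$, independently of the network. Define $\Gamma_\ell^X$ by replacing the integrals by sample means and then applying a Borel nearest-point map onto $\mathcal K_\ell$. For every $z$,
$$\big(\mathbb E_X|\Gamma_\ell^X(z)-\Gamma_\ell(z)|^2\big)^{1/2}\le Ct^{-1/2}+\operatorname{dist}(\Gamma_\ell(z),\mathcal K_\ell).$$
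For fixed $X$, the tuples $M_\ell^X=\Gamma_\ell^X(Z_\ell)$ consist of bounded cylinder functions.

A random diagonal matrix $\Delta$ and a fixed vector $v$ satisfy $\mathbb E\|\Delta v\|^2\le\|v\|^2\max_i\mathbb E\Delta_{ii}^2$. Telescope $p$, keeping $M^n$ on the right. For each unit $u$ that does not depend on $X$, this gives
$$\mathbb E_X\big\|\big(p(W,M^n)-p(W,M^{X,n})\big)u\big\|\le C_n(t^{-1/2}+\delta_n).$$
Choose $u$ in the range of $I-\Pi_r^n$ to maximize $\|p(W,M^n)u\|$. Then
$$\|p(W,M^n)(I-\Pi_r^n)\|\le\mathbb E_X\|p(W,M^{X,n})(I-\Pi_r^n)\|+C_n(t^{-1/2}+\delta_n).$$
Apply Lemma B.4 for each $X$ and integrate. Since $C_n$ is bounded by a constant with probability tending to one,
$$p(W,M^n)\prec\mathbb E_X\|p(g,M^X)\|+Ct^{-1/2}.$$

*Step 3: the limit $t\to\infty$.* By the strong law and Fubini's theorem, $M^X\to M$ almost surely for almost every sample sequence. Each $M_\ell^X$ takes values in $\mathcal K_\ell$. Lemma B.2(b) and bounded convergence give $\mathbb E_X\|p(g,M^X)\|\to\|p(g,M)\|$. ∎

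### C.3 Inputs with similar gates

Gates that are close in $L^2$ need not be close in operator norm, so we cannot simply discretize the inputs. The next lemma identifies the terms that must be kept.

Suppose $\sigma_\ell(x)=\sigma_\ell(x')$ for all $\ell$, and put $\Delta_\ell=d_\ell(x)-d_\ell(x')$. Using the gates at $x'$, define
$$A_\ell=d_Lg_L\cdots d_{\ell+1}g_{\ell+1},\qquad Y_\ell u=\sqrt{\rho_\ell}(\sigma_\ell^*\otimes I)u_\ell+g_\ell d_{\ell-1}Y_{\ell-1}u,\qquad\tau_\ell=\prod_{i>\ell}\alpha_i\mathbb Ed_i^2.$$
Here $A_L=I$, and the second term of $Y_1$ is absent. Let
$$\Psi(x,x')=F(x')+\sum_\ell\Big[J(x')^*A_\ell\Delta_\ell Y_\ell+Y_\ell^*\Delta_\ell A_\ell^*J(x')+\tau_\ell Y_\ell^*\Delta_\ell^2Y_\ell\Big].$$

**Lemma C.2.** *If $\max_\ell\|\Delta_\ell\|_{L^2(\Omega_\ell)}\le\varepsilon\le1$, then $\|F^{\rm ref}(x)-\Psi^{\rm ref}(x,x')\|\le C\varepsilon$, with $C$ independent of $x,x',\varepsilon$.*

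*Proof.* By (6), $\|\Delta_\ell c_\ell\|\le\varepsilon$ and $\|a_{\ell+1}\Delta_\ell\|\le\varepsilon$. Consider a product $g_if_{i-1}g_{i-1}\cdots g_{\ell+1}$ with bounded multipliers $f$, and expand each $g$ as $\sqrt\alpha\,c+a$. As in the proof of Haagerup's inequality, the relation $afc=0$ leaves only terms in which every $c$ stands to the left of every $a$. Each such term begins with $c$ or ends with $a$. Hence
$$\Delta_i\,g_if_{i-1}\cdots g_{\ell+1}\,\Delta_\ell=O(\varepsilon),\qquad i>\ell.$$
Expand $J(x)$ multilinearly in the $\Delta_\ell$. Terms with two or more differences contain such a factor, so
$$J(x)=J(x')+\sum_\ell A_\ell\Delta_\ell Y_\ell+O(\varepsilon).$$

Let $A_\ell^c$ be $A_\ell$ with every $g$ replaced by $\sqrt\alpha\,c$. All other surviving terms of $A_\ell$ end with $a$, so $A_\ell\Delta_\ell=A_\ell^c\Delta_\ell+O(\varepsilon)$. By (6), $A_\ell^{c*}A_\ell^c=\tau_\ell I$. For $i>\ell$, the product $\Delta_iA_i^{c*}A_\ell^c$ begins with $\tau_i\sqrt{\alpha_i}\,d_i\Delta_ic_i$ and is therefore $O(\varepsilon)$. Multiplying out $J(x)^*J(x)$ proves the lemma. ∎

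**Lemma C.3.** $F_n\prec B$.

*Proof.* The maps $x\mapsto d_\ell(x)$ are measurable with values in the separable spaces $E_\ell$. We can therefore cover all but $\mu$-mass $\varepsilon$ by finitely many disjoint sets $\mathcal X_i$ on which the $\sigma_\ell$ are constant and the gates have $L^2$-diameter at most $\varepsilon$. Choose points $x_i\in\mathcal X_i$ as in Appendix C.2.

Let $\Psi_n$ be $\Psi$ with $W,D$ in place of $g,d$ and with the same constants $\tau_\ell$. For $x\in\mathcal X_i$, the difference $F_n(x)-\Psi_n(x,x_i)$ is a polynomial in the weights and the gates at two inputs. Lemmas B.4 and C.2 show that it is $\prec C\varepsilon$.

The expression $\Psi(x,x_i)$ is affine in the $d_\ell(x)$ and $d_\ell(x)^2$. Consequently,
$$\sum_i\int_{\mathcal X_i}\Psi_n(x,x_i)\,d\mu(x)=p(W,M^n)$$
for a polynomial $p$ in the averaged gates of Appendix C.2. Integrating the two error bounds gives $F_n-p(W,M^n)\prec C\varepsilon$ and $\|F^{\rm ref}-p(g,M)\|\le C\varepsilon$. The constant $C$ does not depend on the partition. Lemma C.1 now gives $F_n\prec B+2C\varepsilon$, and $\varepsilon$ is arbitrary. ∎

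### C.4 Eigenvalues

Lemma B.3 and dominated convergence give, for fixed $r$,
$$\lambda_j(\Pi_r^nF_n\Pi_r^n)\to\lambda_j(\Pi_rF^{\rm sp}\Pi_r)\quad\text{in probability}.\tag{13}$$
The right side increases to $\lambda_j(F^{\rm sp})$ as $r\to\infty$. This proves the lower bound on $\lambda_j(F_n)$.

For the upper bound, let $\xi$ be a basis vector. Then
$$\|(I-\Pi_{r'}^n)F_n\xi^n\|\le\int\|(I-\Pi_{r'}^n)F_n(x)\xi^n\|\,d\mu\ \longrightarrow\ \int\|(I-\Pi_{r'})F^{\rm sp}(x)\xi\|\,d\mu,$$
and the limit vanishes as $r'\to\infty$. Thus $\Pi_r^nF_n\prec0$ for each fixed $r$. Now write
$$F_n^m=F_n^{m-1}(I-\Pi_r^n)F_n+F_n^{m-1}\Pi_r^nF_n.$$
Lemma C.3 and induction give $F_n^m\prec B^m$ for every $m$.

Fix $\lambda>B$, and let $\mathsf P_n$ be the spectral projection of $F_n$ onto $(\lambda,\infty)$. We have $\|\mathsf P_nu\|\le\lambda^{-m}\|F_n^mu\|$ for all $m$, so $\mathsf P_n\prec0$. Given $\delta\in(0,1)$, there is therefore an $r$ such that $\|(I-\Pi_r^n)\mathsf P_n\|\le\delta$ with probability at least $1-\delta$ for large $n$. On this event, the min–max principle gives
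$$\lambda_j(F_n)\le\max\big\{\lambda,\ \lambda_j(\Pi_r^nF_n\Pi_r^n)+2\delta\|F_n\|\big\}.$$
Use (13) and $\lambda_j(F^{\rm sp})\ge B$, then let $\delta\downarrow0$ and $\lambda\downarrow B$. This proves the first limit in (12).

On the same event, $\operatorname{rank}\mathsf P_n\le sr$. Hence $\lambda_j(F^{\rm sp})\le\lambda$ for $j>sr$, which proves the second limit. Together with Lemma A.2, this establishes (4) and $\Lambda_j\downarrow B$.

### C.5 Bulk law and eigenvector overlap

Return to the original kernels. The quantity $n_L^{-1}\operatorname{Tr}\Theta_n^m$ is the integral over $\mu^{\otimes m}$ of the normalized trace of $\Theta_n(x_1,x_2)\cdots\Theta_n(x_m,x_1)$. For fixed inputs, (10) changes this product by bounded rank. Lemma B.2 and dominated convergence give the limit
$$(\operatorname{Tr}_{\mathcal H}\otimes\tau)\big((\Theta^{\rm ref})^m\big),\qquad\tau=\langle1_L,\,\cdot\,1_L\rangle.$$
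Let $\nu$ be the spectral measure of $\Theta^{\rm ref}$ on $(0,\infty)$ under this trace. The trace is faithful, so the support of $\nu$ has supremum $B$. Comparing (8) and (9) at the root of $\mathbb T_L$ gives (3). This completes Proposition 3.1.

In the same way, Lemma B.3 gives $\langle v_n,\Theta_n^mv_n\rangle\to\langle v,(\Theta^{\rm sp})^mv\rangle$, with $v$ placed at the root $(L)$. The spectral measures of $v_n$ therefore converge weakly in probability to that of $v$. If $\Lambda_1>\Lambda_2$, then (4) isolates the top eigenvalue, and $|\langle e_n,v_n\rangle|^2$ converges to the mass at $\Lambda_1$. The resolvent identity in Lemma A.2 expresses that mass as (5). ∎

## D PROOFS FOR THE EXAMPLES

### D.1 Proof of Theorem 3.4

(a) Suppose $f$ depends only on the sign of $Z_\ell(x)$. The pair $(V_\ell u,Z_\ell(x))$ has a symmetric law, so $\mathbb E[f\,(V_\ell u)^2]=\|u\|^2\mathbb Ef$. Thus $V_\ell^*fV_\ell=(\mathbb Ef)I$. By induction, $R_\ell=T_\ell I$ in Proposition 3.3. The criterion there reduces to admissibility, which holds for every $\lambda>B$.

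(b) Identify $\mathcal H$ with $\mathbb R^2$ and put $e=(1,1)/\sqrt2$. Each $Q_\ell$ has equal diagonal entries and a nonnegative off-diagonal entry, so $Q_\ell e=\|Q_\ell\|e$. The off-diagonal entry of $Q_2$ is positive.

After division by $\sqrt\alpha$, both $g_2$ and $w_2$ equal the corresponding $c_2$ up to $O(\alpha^{-1/2})$. With $K_1=d_1Q_1d_1$, Lemma A.2 gives
$$\lim\frac B\alpha=\|d_2(Q_2+\iota K_1\iota^*)d_2\|,\qquad\liminf\frac{\Lambda_1}\alpha\ge\|d_2(Q_2+V_2K_1V_2^*)d_2\|.\tag{14}$$
For $\lambda>\|Q_2\|$, define the random $2\times2$ matrix $\Phi_\lambda=d_2(\lambda-d_2Q_2d_2)^{-1}d_2$, and put $f_\lambda=\langle e,\Phi_\lambda e\rangle$. By a Schur complement, for $\mathcal I=\iota$ or $\mathcal I=V_2$, the corresponding norm in (14) exceeds $\lambda$ exactly when
$$\|K_1^{1/2}\mathcal I^*\Phi_\lambda\mathcal IK_1^{1/2}\|>1.\tag{15}$$

The value of $f_\lambda$ depends on how many second-layer gates are open. It is $0$ if none is, and otherwise it is
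$$p_1=\frac1{2(\lambda-(Q_2)_{11})}\ \text{ for one},\qquad p_2=\frac1{\lambda-\|Q_2\|}\ \text{ for two}.$$
Note that $p_2>2p_1$. The mean $\mathbb Ef_\lambda$ decreases continuously from infinity to zero, so we may fix $\lambda$ with $\|Q_1\|\,\mathbb Ef_\lambda=1$.

The matrix $\mathbb E\Phi_\lambda$ has equal diagonal entries and is entrywise nonnegative. Its norm is therefore $\mathbb Ef_\lambda$, and (15) fails for $\mathcal I=\iota$. Hence $\lim B/\alpha\le\lambda$.

For $\mathcal I=V_2$, let $u\in E_1$ be the normalized indicator that both first-layer gates are open. Then $K_1(e\otimes u)=\|Q_1\|\,e\otimes u$. It suffices to show that $\mathbb E[f_\lambda(V_2u)^2]>\mathbb Ef_\lambda$.

Let $Z,Z'$ be the two second-layer preactivations, and let $X,Y$ be their standardized sum and difference. These are independent. Reflection symmetry gives $V_2u=rX+X'$, where $r>0$ and $X'$ is centered and independent of $(X,Y)$. Symmetry under a global sign change now gives
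$$\mathbb E\big[f_\lambda((V_2u)^2-1)\big]=\Big(\frac{p_2}2-p_1\Big)r^2\,\mathbb E\big[\mathbf 1_{ZZ'>0}(X^2-1)\big].$$
The event $ZZ'>0$ is $|X|>c|Y|$ for some $c>0$. Its conditional probability increases strictly with $|X|$, so the last expectation is positive. Thus (15) holds and $\liminf\Lambda_1/\alpha>\lambda$. ∎

### D.2 Proof of Theorem 3.5

Since $\mathbb E\phi_\pm(Z)^2=1$, all preactivations have unit variance. Since $\mathbb E\psi(Z)=0$, the expectation $\mathbb E[\phi_\pm(Z)\phi_\pm(Z')]$ does not depend on the sign, for any jointly Gaussian standard pair. The kernels $Q_\ell$ therefore agree by induction. The two activations have the same derivative, so the gate laws agree too. Equations (2) and (3) give the same $B$ and $\nu$.

We use the perpendicular and parallel susceptibilities (Roberts et al., 2022),
$$\chi=\mathbb E\phi_\pm'(Z)^2,\qquad\kappa_\pm=\mathbb E[Z\phi_\pm(Z)\phi_\pm'(Z)].$$
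Put $p=\mathbb P(|Z|>1)$, $\varphi=e^{-1/2}/\sqrt{2\pi}$ and $m=2\varphi-p$. Gaussian integration gives $\mathbb E\psi(Z)^2+\frac14=2p-2\varphi-m^2+\frac14=:N$, and
$$\chi=\frac pN\approx0.851,\qquad\kappa_\pm=\frac{p-2m\varphi\pm\varphi}N,\qquad\kappa_+\approx1.2835,\quad\kappa_-\approx-0.0142.$$

Fix an input $x$ and consider $d_\ell V_\ell:E_{\ell-1}\to E_\ell$. It sends the unit vector $H_{\ell-1}$ to $Z_\ell\phi_\pm'(Z_\ell)$, whose component along $H_\ell$ is $\kappa_\pm$. If $u\perp H_{\ell-1}$, then $V_\ell u$ is independent of $Z_\ell$. Its image $d_\ell V_\ell u$ is thus orthogonal to $H_\ell$ and has norm $\sqrt\chi\,\|u\|$. Hence $d_\ell V_\ell$ is block triangular, with diagonal blocks $\kappa_\pm$ and $\sqrt\chi$ times an isometry.

For the lower bound, let $e_1,\dots,e_{n_0}$ be the standard basis. The unit parameter vector $n_0^{-1/2}\sum_ie_i\otimes V_1e_i$ at the first root produces the input $V_1x/\sqrt{n_0}$ at $x$. The resulting signal at the last root has component $\kappa_+^L/\sqrt{n_0}$ along $H_L(x)$, for every $x$. Therefore
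$$\Lambda_1^+=\|\Theta^{\rm sp}\|\ge\kappa_+^{2L}/n_0\ge1.64^L/n_0.$$

For the upper bound, use $\phi_-$, for which $|\kappa_-|<\sqrt\chi$. By the triangular form, a product of $i$ consecutive factors $d\,c$ has norm at most $C(i+1)\chi^{i/2}$ on the roots. Away from the roots its norm is $\chi^{i/2}$. Each factor $a\,d$ has norm $\sqrt\chi$.

Put $r=L-\ell$. By (6), the spine version of $U_\ell(x)$ is a sum of $r+1$ terms of the form $(dc)^i\,d\,(ad)^{r-i}$, with layer indices suppressed. Hence $\|U_\ell(x)\|\le C(r+1)^2\chi^{r/2}$. Since $\|Q_\ell\|\le\operatorname{Tr}Q_\ell=1$ and $\chi<1$,
$$\Lambda_1^-\le\sum_\ell\sup_x\|U_\ell(x)\|^2\le C\sum_{r\ge0}(r+1)^4\chi^r<\infty.$$
This bound does not depend on $L$, $n_0$ or $\mu$. ∎
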